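\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\m}{\mathcal M}
\newcommand{\DD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\sn}{\operatorname{sn}}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[thm]

\title{A Short Proof of Gaussian Differential Privacy\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiang, Chang, Liu, Ding, Kong and Jiang that the Riemannian Gaussian mechanism satisfies Gaussian Differential Privacy (GDP) on every complete manifold with Ricci curvature bounded below. Volume doubling gives one moment bound. Jensen's inequality turns this bound into a Lipschitz estimate for each event, and one-variable calculus turns that estimate into GDP. The only result quoted is the Bishop--Gromov theorem. We need no asymptotic criterion for GDP, no description of likelihood-ratio sets, and no division into cases by the sign of the curvature. The proof also supplies an explicit privacy budget, which is uniform over the manifold and linear in the sensitivity.
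\end{abstract}

\section{Introduction}

Directions, shapes and covariance matrices are naturally modeled as points on curved spaces, and so are their averages. Such data are often collected from individuals, as in medical imaging, and a published summary can then reveal information about a single person.

Differential Privacy (DP) \citep{dwork2006} limits this disclosure by randomizing the summary. Gaussian Differential Privacy \citep{dong2022} measures the resulting protection against a fixed benchmark, the problem of telling $N(0,1)$ from $N(\mu,1)$. On a manifold, a natural way to randomize a summary $\eta$ is to draw a point $y$ with density proportional to $\exp\{-d(\eta,y)^2/(2\sigma^2)\}$. The main theorem of \citet[Theorem 3.1]{jiang2023} states that, under a lower bound on the Ricci curvature, this mechanism is $\mu$-GDP for some $\mu>0$. This paper gives a simpler proof.

\paragraph{Related Work}
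\citet{reimherr2021} introduced a Laplace mechanism on general Riemannian manifolds, and \citet{jiang2023} introduced the Gaussian mechanism studied here. To our knowledge, theirs is the only earlier proof of the theorem in full generality. Later results restrict the manifold or change the noise. \citet{jiang2026inference} obtain the calibration $\sigma=\Delta/\mu$ for Fr\'echet means on homogeneous manifolds of positive curvature. \citet{jiang2026wrapped} use exponential-wrapped noise on Hadamard manifolds, and \citet{chang2026} prove R\'enyi DP for heat diffusion under a Ricci lower bound. For general mechanisms, \citet{liu2022} give an asymptotic criterion for GDP, and \citet{chen2026} find the optimal conversion from zero-concentrated DP to GDP. We use none of these results, although our last step is an elementary, non-sharp conversion in the same spirit as the latter two.

Our method borrows two ideas. The first comes from the heat equation. For a solution $0<w\le C$, the gradient estimate of \citet{hamilton1993} says that $\sqrt{\log(C/w)}$ is Lipschitz in space. Analogous estimates for normal quantiles appear in \citet{bakry1996} and \citet{bakry2015}. We study the same two quantities, without a semigroup. The second idea is to condition on an event and control a mean distance by a square-exponential moment. This is standard in the transportation approach to concentration of measure \citep{marton1986,djellout2004}.

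\paragraph{Motivations}
The proof of \citet{jiang2023} works with the privacy profile, the least $\delta$ for which a mechanism is $(\varepsilon,\delta)$-DP. It writes the profile in terms of likelihood-ratio sets, following \citet{balle2018}. It then estimates the mass of large annuli by volume comparison, separately for positive, zero and negative curvature bounds. The passage to GDP is delegated to the criterion of \citet{liu2022}, which rests on the asymptotics of the Gaussian profile as $\varepsilon\to\infty$ and on a separate argument for bounded $\varepsilon$. No value of $\mu$ is obtained. Moreover, the estimates are written for a fixed pair of summaries and involve their normalizing constants, while GDP requires one $\mu$ for all neighboring datasets. It is therefore useful to have a direct argument that is uniform from the start.

\paragraph{Main Contributions}
We prove the theorem under its original hypotheses in three short steps, using only the Bishop--Gromov theorem, Jensen's inequality and calculus. The argument compares the probabilities of a single event under two footprints, and $\varepsilon$ enters only at the very end. It gives a closed formula for a valid $\mu$. It also shows that the geometry matters only through one ratio of normalizing constants, so the result extends to metric measure spaces.

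\section{Notation and Background}

We fix the geometric notation first and then recall the privacy definitions. See \citet{petersen2006} and \citet{dong2022} for further background.

\subsection{Riemannian Geometry}

As in \citet{jiang2023}, manifolds are complete. Let $(\m,g)$ be a complete connected Riemannian manifold of dimension $n\ge1$, with distance $d$ and volume measure $\nu$. We write $B(\eta,s)$ for the open ball with center $\eta$ and radius $s$. The Ricci curvature is bounded below exactly when
\[
\Ric\ge-(n-1)\kappa^2 g\qquad\text{for some }\kappa\ge0 .
\]
A nonnegative lower bound is covered by $\kappa=0$.

\subsection{Differential Privacy}

We write $\DD\simeq\DD'$ when two datasets differ in one record. The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

\begin{definition}[\citealp{dong2022,jiang2023}]\label{def_gdp}
Let $\mu>0$. A mechanism $M$ with values in $\m$ is \textbf{$\mu$-GDP} if
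\[
\Pr(M(\DD')\in A)-e^{\varepsilon}\Pr(M(\DD)\in A)\le
\delta_\mu(\varepsilon):=\Phi\Big(-\frac{\varepsilon}{\mu}+\frac{\mu}{2}\Big)-e^{\varepsilon}\,\Phi\Big(-\frac{\varepsilon}{\mu}-\frac{\mu}{2}\Big)
\]
for all $\DD\simeq\DD'$, all Borel sets $A$ and all $\varepsilon\ge0$.
\end{definition}

\begin{definition}[\citealp{reimherr2021}]
A summary $f$ has \textbf{global sensitivity} $\Delta$ if $\DD\simeq\DD'$ implies $d(f(\DD),f(\DD'))\le\Delta$.
\end{definition}

Since $\Delta$ is only an upper bound, we may and do take $0<\Delta<\infty$.

\section{Gaussian Differential Privacy under a Ricci Lower Bound}

We begin with the noise distribution, using the terminology of \citet{jiang2023}.

\begin{definition}\label{def_gauss}
The \textbf{Riemannian Gaussian distribution} $N_\m(\eta,\sigma^2)$, with footprint $\eta\in\m$ and rate $\sigma>0$, has $\nu$-density
\[
p_{\eta,\sigma}(y)=\frac{e^{-d(\eta,y)^2/(2\sigma^2)}}{Z(\eta,\sigma)},
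\qquad
Z(\eta,\sigma)=\int_\m e^{-d(\eta,y)^2/(2\sigma^2)}\,d\nu(y).
\]
The \textbf{Riemannian Gaussian mechanism} for $f$ releases one draw from $N_\m(f(\DD),\sigma^2)$.
\end{definition}

The following is Theorem 3.1 of \citet{jiang2023}, with a formula in place of their unspecified $\mu$.

\begin{thm}\label{thm_main}
Suppose that $\Ric\ge-(n-1)\kappa^2g$ and that $f$ has global sensitivity $\Delta$. For every $\sigma>0$, the constants $Z(\eta,\sigma)$ are finite, and the Riemannian Gaussian mechanism is $\mu$-GDP with
\begin{equation}\label{eq_mu}
\mu=\frac{9\Delta}{\sigma}\sqrt{n+3+(n-1)^2\kappa^2\sigma^2}.
\end{equation}
\end{thm}

\begin{proof}
The argument is given in Appendix \ref{app_main}.
\end{proof}

The idea is as follows. Volume doubling gives a constant $C$ such that $Z(\eta,\sqrt2\sigma)\le C\,Z(\eta,\sigma)$ for every $\eta$. Consequently, conditionally on an event of probability $p$, the mean distance from the output to the footprint is at most $2\sigma\sqrt{\log(C/p)}$. This mean distance controls how much $p$ can decrease when the footprint moves, and it follows that $\sqrt{\log(C/p)}$ is a $(2/\sigma)$-Lipschitz function of the footprint. Applying this to an event and to its complement shows that $\Phi^{-1}(p)$ is Lipschitz too, which gives GDP.

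Working with a ratio of normalizing constants is what makes the argument uniform. The constants themselves need not be bounded away from zero. For example, on a noncompact hyperbolic surface of finite area, $Z(\eta,\sigma)\to0$ as $\eta$ moves into a cusp. Since the ratio is all that we use, the manifold structure can be dropped.

\begin{coro}[Gaussian Mechanism on Metric Measure Spaces]\label{coro_metric}
In Definition \ref{def_gauss}, let $(\m,d)$ be any metric space with a Borel measure $\nu$, and let $f$ have global sensitivity $\Delta$. Suppose that for some $C>1$ and all $\eta$ in the range of $f$,
\[
0<Z(\eta,\sigma)<\infty\qquad\text{and}\qquad Z(\eta,\sqrt2\sigma)\le C\,Z(\eta,\sigma).
\]
Then the mechanism is $\mu$-GDP with $\mu=(8\Delta/\sigma)\sqrt{1+\frac{\pi}{2}\log(2C)}$.
\end{coro}

\begin{proof}
The argument is given in Appendix \ref{app_metric}.
\end{proof}

For completeness we also record the exact description of the admissible budgets, which is Theorem 3.2 of \citet{jiang2023}; see also \citet{balle2018}. It plays no part in the proof of Theorem \ref{thm_main}.

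\begin{thm}\label{thm_exact}
In the setting of Theorem \ref{thm_main}, let $\mu>0$ be arbitrary. The mechanism is $\mu$-GDP exactly when, for all $\varepsilon\ge0$ and $\DD\simeq\DD'$,
\[
\int_{A}\big(p_{f(\DD'),\sigma}-e^{\varepsilon}p_{f(\DD),\sigma}\big)\,d\nu\le\delta_\mu(\varepsilon),
\qquad\text{where } A=\{p_{f(\DD'),\sigma}\ge e^{\varepsilon}p_{f(\DD),\sigma}\}.
\]
\end{thm}

\begin{proof}
The argument is given in Appendix \ref{app_exact}.
\end{proof}

\section{Conclusions and Future Directions}

We have derived GDP for the Riemannian Gaussian mechanism from a single moment bound. The resulting budget depends only on the dimension, the Ricci lower bound, the rate and the sensitivity.

The constants were chosen to keep the proof short, and \eqref{eq_mu} is not sharp. On $\R^n$ it has order $\sqrt n\,\Delta/\sigma$, while the exact budget is $\Delta/\sigma$. The calibrations of \citet{jiang2023} and \citet{jiang2026inference} therefore remain preferable on the special manifolds where they apply. It would be interesting to know whether $\Ric\ge0$ alone gives a budget of order $\Delta/\sigma$, independent of the dimension.

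\appendix
\section{Appendix}

\subsection{Theorem \ref{thm_main}}\label{app_main}

We quote one classical result, which is also the geometric input of \citet{jiang2023}. Put $\sn(\tau)=\sinh(\kappa\tau)/\kappa$, read as $\tau$ when $\kappa=0$, and $v(s)=\int_0^s\sn(\tau)^{n-1}\,d\tau$.

\begin{thm}[Bishop--Gromov; see \citealp{petersen2006}]\label{thm_bg}
If $\m$ is complete and $\Ric\ge-(n-1)\kappa^2g$, then for each $\eta\in\m$ the ratio $\nu(B(\eta,s))/v(s)$ is non-increasing in $s>0$.
\end{thm}

\subsubsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
Replacing $g$ by $g/\sigma^2$ and $(\sigma,\Delta,\kappa)$ by $(1,\Delta/\sigma,\kappa\sigma)$ changes neither the mechanism nor \eqref{eq_mu}, so we assume $\sigma=1$. Write $P_\eta=N_\m(\eta,1)$, with expectation $\E_\eta$, and set
\[
r_\eta=d(\eta,\cdot),\qquad Z_\eta=Z(\eta,1),\qquad b=(n-1)\kappa,\qquad C=2^{n+1}e^{b^2/2}.
\]

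\medskip\noindent\emph{Step 1: A moment bound.}
Fix $\eta$ and let $V(s)=\nu(B(\eta,s))$. Since $\sn(2\tau)=2\cosh(\kappa\tau)\sn(\tau)\le2e^{\kappa\tau}\sn(\tau)$, Theorem \ref{thm_bg} gives
\[
\frac{V(2s)}{V(s)}\le\frac{v(2s)}{v(s)}\le2^ne^{bs}.
\]
The same theorem shows that $V$ grows at most exponentially. By Tonelli's theorem, $Z_\eta=\int_0^\infty V(s)\,se^{-s^2/2}\,ds$, which is therefore finite. By Tonelli's theorem again, and because $bs-s^2\le b^2/2-s^2/2$,
\[
\int_\m e^{-r_\eta^2/4}\,d\nu=\int_0^\infty V(2s)\,2se^{-s^2}\,ds
\le2^{n+1}\int_0^\infty V(s)\,se^{bs-s^2}\,ds\le CZ_\eta .
\]
Dividing by $Z_\eta$, we obtain
\begin{equation}\label{eq_moment}
\E_\eta\, e^{r_\eta^2/4}\le C .
\end{equation}

\medskip\noindent\emph{Step 2: A Lipschitz estimate for each event.}
For a Borel set $A$ with $\nu(A)>0$, define
\[
u_\eta(A)=\sqrt{\log\big(C/P_\eta(A)\big)} .
\]
By \eqref{eq_moment}, $\E_\eta[e^{r_\eta^2/4}\mid A]\le C/P_\eta(A)$, so Jensen's inequality gives $\E_\eta[r_\eta\mid A]\le2u_\eta(A)$. Let $\eta'$ be another footprint and $t=d(\eta,\eta')$. Using $r_{\eta'}\le r_\eta+t$ and then Jensen's inequality once more,
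\begin{equation}\label{eq_ratio}
\frac{P_{\eta'}(A)}{P_\eta(A)}
\ge\frac{Z_\eta}{Z_{\eta'}}\,\E_\eta\big[e^{-tr_\eta-t^2/2}\mid A\big]
\ge\frac{Z_\eta}{Z_{\eta'}}\,e^{-2tu_\eta(A)-t^2/2}.
\end{equation}
This inequality also controls the normalizing constants. Applied to the set $\m$, with $\eta$ and $\eta'$ exchanged, it gives
\[
\frac{Z_\eta}{Z_{\eta'}}\ge e^{-2t\sqrt{\log C}-t^2/2}\ge e^{-2tu_\eta(A)-t^2/2}.
\]
Substituting this into \eqref{eq_ratio} and taking logarithms,
\[
u_{\eta'}(A)^2\le u_\eta(A)^2+4tu_\eta(A)+t^2\le\big(u_\eta(A)+2t\big)^2 .
\]
By symmetry,
\begin{equation}\label{eq_lip}
|u_{\eta'}(A)-u_\eta(A)|\le2\,d(\eta,\eta').
\end{equation}

\medskip\noindent\emph{Step 3: Passing to normal quantiles.}
Let
\[
U(z)=\sqrt{\log\big(C/\Phi(-z)\big)},\qquad h(z)=\frac{\varphi(z)}{\Phi(-z)},\qquad K=\sqrt{1+\tfrac{\pi}{2}\log(2C)},
\]
so that $U'=h/(2U)>0$ on $\R$. The formula $1/h(z)=\int_0^\infty e^{-zs-s^2/2}\,ds$ shows that $h$ is increasing, that $h(z)\ge z$, and that $h(0)^2=2/\pi$. Hence for $z\ge0$,
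\[
U(z)^2=\log(2C)+\int_0^zh(s)\,ds\le\log(2C)+h(z)^2\le K^2h(z)^2 ,
\]
that is, $U'(z)\ge1/(2K)$. The function $F(z)=U(z)-U(-z)$ therefore satisfies $F'\ge1/(2K)$ on all of $\R$.

Now let $\eta=f(\DD)$ and $\eta'=f(\DD')$ with $\DD\simeq\DD'$, and let $\mu\ge8K\Delta$. Suppose that neither $A$ nor $A^c$ is $\nu$-null, and write $P_\eta(A)=\Phi(z)$ and $P_{\eta'}(A)=\Phi(z')$. Then $F(z)=u_\eta(A^c)-u_\eta(A)$ and $F(z')=u_{\eta'}(A^c)-u_{\eta'}(A)$. Applying \eqref{eq_lip} to $A$ and to $A^c$,
\[
|z'-z|\le2K\,|F(z')-F(z)|\le8K\Delta\le\mu .
\]
Consequently, for every $\varepsilon\ge0$,
\[
P_{\eta'}(A)-e^{\varepsilon}P_\eta(A)\le\max_{w\in\R}\big\{\Phi(w+\mu)-e^{\varepsilon}\Phi(w)\big\}=\delta_\mu(\varepsilon).
\]
The equality holds because the derivative $\varphi(w)\big(e^{-\mu w-\mu^2/2}-e^{\varepsilon}\big)$ changes sign once, from positive to negative, at $w=-\varepsilon/\mu-\mu/2$. Letting $w\to-\infty$ shows that $\delta_\mu(\varepsilon)\ge0$. So the bound also holds when $A$ or $A^c$ is $\nu$-null, since then $P_{\eta'}(A)=P_\eta(A)$. Thus the mechanism is $\mu$-GDP for every $\mu\ge8K\Delta$.

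The value \eqref{eq_mu} is such a $\mu$, because
\[
64K^2=64+32\pi(n+2)\log2+16\pi b^2\le70n+204+51b^2\le81(n+3+b^2).\qedhere
\]
\end{proof}

\subsection{Corollary \ref{coro_metric}}\label{app_metric}

\begin{proof}
After dividing the distance by $\sigma$, the hypothesis is \eqref{eq_moment} for each $\eta$ in the range of $f$. Steps 2 and 3, up to the final numerical estimate, use only the triangle inequality, the fact that $C>1$, and \eqref{eq_moment} at the two footprints being compared. They give $\mu$-GDP with $\mu=8K\Delta/\sigma$.
\end{proof}

\subsection{Theorem \ref{thm_exact}}\label{app_exact}

\begin{proof}
Among all Borel sets, the integral of $p_{f(\DD'),\sigma}-e^{\varepsilon}p_{f(\DD),\sigma}$ is largest over the set where this function is nonnegative. Hence the inequality of Definition \ref{def_gdp} holds for all Borel sets exactly when it holds for that one.
\end{proof}

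\end{document}
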